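# Finite-Length Analysis of Individual LDPC Codes under a Number of Iterations Exponential in the Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) decoding of a fixed low-density parity-check (LDPC) code over the binary erasure channel is considered, with bounded degrees and erasure probability bounded away from one. On a Tanner graph of girth $g$, density evolution is exact for about $g/4$ iterations. It is shown that, for large $g$, it controls the decoder for $e^{cg}$ iterations. On every such graph, the erasure probability of each bit lies, up to a doubly exponentially small term, between two runs of density evolution perturbed by $\pm e^{-cg}$ per iteration. For regular codes with both degrees at least three, unperturbed density evolution is accurate to $e^{-cg}$ over this period, uniformly in the erasure probability, including at the threshold. The exponential order of the period is optimal. Every such regular code with blocklength $n$ and girth $\Omega(\log n)$ is also shown to have a waterfall of width $n^{-\Omega(1)}$ around the density evolution threshold, even with unlimited iterations.

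## I. Introduction

This paper concerns transmission over the binary erasure channel $\mathrm{BEC}(\epsilon)$ with one given LDPC code and BP decoding. Let $\mathrm{P_b}(G,\epsilon,t)$ be the bit error probability of the code with Tanner graph $G$ after $t$ iterations. Density evolution [3], [4] predicts a value $\mathrm{P_b}(\infty,\epsilon,t)$ and a threshold $\epsilon_{\rm BP}$. Its justification is that neighborhoods of depth $t$ are trees, which holds for $t<g/4$ when $G$ has girth $g$.

The prediction works far outside this range. Mori, Tanaka, Kasai and Sakaniwa [1], [2] computed the $1/n$ correction to it from neighborhoods with at most one cycle. They found it accurate in simulations where such neighborhoods essentially never occur, and they asked why. We study the underlying question for the leading term: for how long do cycles remain harmless?

For random ensembles, long runs of the decoder can be analyzed by exposing the edges gradually. This gives the scaling laws of [5], [6] and the convergence theorem of [8]. The exchange of limits in [7] relies on expansion. A given code has no random edges and need not be an expander. For codes of large girth, such as those of Gallager [3], Margulis [9] and Pradhan et al. [11], the known analyses [10], [11] stop while the neighborhoods are trees. A regular code needs about $\delta^{-1/2}$ iterations at $\epsilon_{\rm BP}-\delta$. These analyses therefore need $\delta\gtrsim g^{-2}$, which is at best $1/\log^2n$, and they give no converse for unlimited iterations.

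We obtain the following for bounded degrees, $\epsilon\le\bar\epsilon<1$ and large $g$.

- On an arbitrary Tanner graph, density evolution perturbed by $\pm e^{-cg}$ bounds the decoder from both sides for $e^{cg}$ iterations (Theorem 1). No expansion, regularity or stability is assumed.
- For regular codes with both degrees at least three, density evolution is accurate to $e^{-cg}$ for $t\le e^{cg}$, uniformly in $\epsilon$ (Theorem 2). This is optimal up to the constant $c$ (Proposition 1).
- For the same codes, decoding succeeds at $\epsilon_{\rm BP}-e^{-cg}$ (Theorem 3). If $\ln n\le e^{cg}$, it fails at $\epsilon_{\rm BP}+e^{-cg}$ however long it runs (Theorem 4).

Thus explicit regular codes of logarithmic girth have polynomially narrow waterfalls.

The proof prunes the computation tree where it is about to return to its own past. Pruned trees have been used by Weitz [12] and, for decoding, in [13], [14]. Lemma 1 is a contraction estimate of the kind known for noisy circuits [15]. Viewing late changes as a subcritical process is also standard [8]. The new step is to prune so sparsely that a concentration inequality can be applied at all retained checkpoints of an exponentially deep tree at once.

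Section II defines the pruning. Section III treats irregular codes. Sections IV and V treat regular codes under finite and unlimited iterations, respectively. Section VI concludes the paper.

## II. Outline of estimation of $\mathrm{P_b}(G,\epsilon,t)$

Fix $d\ge3$ and $\bar\epsilon\in(0,1)$. Throughout, $G$ has $n$ variable nodes, degrees between $1$ and $d$, and girth at least $g$, and $\epsilon\le\bar\epsilon$. Positive constants $c,C$ depend only on $d$ and $\bar\epsilon$ and may change from line to line. We assume that $g$ is large in terms of $d$ and $\bar\epsilon$.

### A. Decoder and density evolution

Let the *label* $\omega_v$ be $1$ if bit $v$ is erased by the channel, and $0$ otherwise. For an edge $e=(v\to u)$ from a variable node to a check node, put
$$\psi_e(x)=\prod_{u'\in\partial v\setminus u}\Bigl(1-\prod_{v'\in\partial u'\setminus v}(1-x_{v'\to u'})\Bigr).$$
Define $\psi_v$ in the same way, with $u'$ ranging over all of $\partial v$. These functions are multilinear and nondecreasing, and they are Boolean on Boolean inputs. The erasure indicators of messages and bits are $X_e(0)=B_v(0)=\omega_v$ and
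$$X_e(t)=\omega_v\psi_e(X(t-1)),\qquad B_v(t)=\omega_v\psi_v(X(t-1)).$$
They are nonincreasing in $t$, and $\mathrm{P_b}(G,\epsilon,t)$ is the average over $v$ of $\Pr(B_v(t)=1)$.

For $\eta\ge0$, *perturbed density evolution* is defined by $x_e^\pm(0)=\epsilon$ and
$$x^\pm_e(t)=\bigl[\epsilon\psi_e(x^\pm(t-1))\pm\eta\bigr],\qquad P_v^\pm(t)=\epsilon\psi_v(x^\pm(t-1)),$$
where $[\cdot]$ clips to $[0,1]$. The case $\eta=0$ is ordinary density evolution, carried out edge by edge.

Choose an integer $A\ge16$ with $(2\bar\epsilon^{-2}d^{34})^{2/A}\le\bar\epsilon^{-1/8}$. Put
$$h=\Bigl\lfloor\frac g{4A+65}\Bigr\rfloor,\qquad k=\Bigl\lfloor h\min\Bigl\{\frac12,\frac{\ln(1/\bar\epsilon)}{8\ln d}\Bigr\}\Bigr\rfloor,\qquad K=\bar\epsilon^{-k/2},\qquad T_*=\frac K{20\ln d}.$$
Then $K=e^{\Theta(g)}$ and $g>16h$. From now on $\eta\ge2/K$.

### B. Computation trees

Let $\mathbb T$ be the tree of non-backtracking walks from a variable node $o$, and let $\pi$ map a walk to its endpoint. By a *node* we mean a variable node of $\mathbb T$. Its *children* are the nodes two edges below it. Depths and heights count generations, whereas $\operatorname{dist}$ counts edges.

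Distinct nodes with the same image are called *copies* of each other. Copies are at distance at least $g$. If $z$ is a copy of $u$, some automorphism $\sigma$ of the unrooted tree satisfies $\pi\sigma=\pi$ and $\sigma u=z$. Such a *deck transformation* fixes no node unless it is the identity.

Let $s$ be a node of depth at most $T_*$, and let $t\le T_*$. The computation tree of height $t$ at $s$ consists of its descendants down to $t$ generations. Put $Y_a=\omega_{\pi(a)}$ in the last generation, and $Y_a=\omega_{\pi(a)}\psi_a(Y_{\rm children})$ above it. If $s$ is the root of $\mathbb T$, then $Y_s=B_o(t)$. Every other $Y_a$ is a message $X_e(j)$, and we write $x_a^\pm$ for the corresponding $x_e^\pm(j)$.

The nodes $0,h,2h,\dots$ generations below $s$ are *checkpoints*. The *block* of a checkpoint $a$ consists of the nodes $0,\dots,h-1$ generations below $a$. Its *successors* are the nodes $h$ generations below it. Given values $z_b\in[0,1]$ at the successors, let $\Phi_a(z)$ be the result of running the recursion through the block with every label replaced by $\epsilon$. Equivalently, $\Phi_a(z)$ is the probability of output $1$ when the labels and the Bernoulli($z_b$) inputs are all independent.

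### C. Pruning

A checkpoint $b\ne s$ is *cut* if some node of $\mathbb T$, between $0$ and $3h$ generations below $b$, is a copy of a strict ancestor of $b$. Ancestors above $s$ are included. A node of the computation tree is *retained* if it is neither a cut checkpoint nor below one. These notions do not depend on the labels.

Define $Y^+$ by imposing the value $1$ at cut checkpoints, and $Y^-$ by imposing $0$. Monotonicity gives
$$Y_s^-\le Y_s\le Y_s^+ .$$
For a retained checkpoint $a$, put
$$\xi_a^\pm=\Phi_a\bigl((Y_b^\pm)_{b\text{ successor of }a}\bigr).$$
We will show that these smoothed values follow perturbed density evolution at all retained checkpoints simultaneously.

## III. $\mathrm{P_b}(G,\epsilon,t)$ for irregular codes

We first show that a block averages out its inputs. Fix a checkpoint with map $\Phi$. Let $Z_b$ be independent Bernoulli variables with means $z_b$, indexed by its successors. For a node $u$ of the block, let $\phi_u(Z)$ be the value computed at $u$. By multilinearity its mean is $\mu_u=\phi_u(z)$.

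**Lemma 1.** If $u$ is $j$ generations above the level of the successors, then $\operatorname{Var}\phi_u(Z)\le\bar\epsilon^{\,j}\mu_u(1-\mu_u)$.

*Proof.* We use induction on $j$, starting from the successors themselves. Expand $\psi_u$ around the means $\mu_i$ of its independent inputs, with coefficients $\alpha_I$ and constant term $w$. Then
$$\operatorname{Var}\psi_u=\sum_{I\ne\emptyset}\alpha_I^2\prod_{i\in I}\operatorname{Var}\phi_i\le\bar\epsilon^{\,j-1}\sum_{I\ne\emptyset}\alpha_I^2\prod_{i\in I}\mu_i(1-\mu_i)=\bar\epsilon^{\,j-1}w(1-w).$$
The last sum is the variance of $\psi_u$ under Bernoulli inputs, which gives the equality. Finally, $\mu_u=\epsilon w$ and $\epsilon^2w(1-w)\le\epsilon\,\mu_u(1-\mu_u)$. ∎

**Lemma 2.** With probability at least $1-e^{1-K}$, every Boolean vector $Z'$ that differs from $Z$ in at most $K$ coordinates satisfies $|\Phi(Z')-\Phi(z)|\le2/K$.

*Proof.* Put $S=\sum_u|\phi_u(Z)-\mu_u|$, where $u$ ranges over the at most $d^{2k}$ nodes $k$ generations below the checkpoint. The terms are independent and lie in $[0,1]$. By Lemma 1 and the choice of $k$,
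$$\mathbb ES\le\tfrac12d^{2k}\bar\epsilon^{(h-k)/2}\le\tfrac12 .$$
Hence $\mathbb Ee^S\le e^{(e-1)\mathbb ES}\le e$, and $\Pr(S>K)\le e^{1-K}$.

Passing from $Z$ to $Z'$ changes at most $K$ of the $\phi_u$, each by at most $1$. Every generation contributes a factor at most $\epsilon$ to a partial derivative. So the output is $\bar\epsilon^k$-Lipschitz in each $\phi_u$. When $S\le K$, the deviation is at most $2K\bar\epsilon^k=2/K$. ∎

The next two lemmas show that the pruning is sparse and that it restores independence.

**Lemma 3.** Every checkpoint has at most $K$ cut successors. The root of $\mathbb T$ has none.

*Proof.* Let $b$ be a cut successor of $a$. Then a node $z$ at or below $b$, at most $4h$ generations below $a$, is a copy of a strict ancestor $a'$ of $b$. Since $g>8h$, the node $a'$ lies strictly above $a$. There are at most $2T_*\le K$ such ancestors, and none if $a$ is the root. Since $g>16h$, each $a'$ has at most one copy within $4h$ generations below $a$. This copy determines $b$. ∎

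**Lemma 4.** Let $z$ be retained, let $a$ be an ancestor of $z$, and let $\tilde a$ be a copy of $a$ with $\operatorname{dist}(z,\tilde a)\le4h$. Then $a$ lies strictly above $s$, and $\operatorname{dist}(s,\tilde a)\le6h$.

*Proof.* Let $y$ be the vertex of $\mathbb T$ at which the paths from the root to $z$ and to $\tilde a$ separate.

Suppose that $y$ is at or below a checkpoint other than $s$, and let $b$ be the lowest such checkpoint. Both $z$ and $\tilde a$ are descendants of $b$ within distance $6h$. As $z$ is retained, $b$ is not cut, so $a$ is not a strict ancestor of $b$. Thus $a$ lies between $b$ and $z$. This gives $\operatorname{dist}(a,\tilde a)\le12h<g$, a contradiction.

Hence $y$ is above $s$ or less than $2h$ edges below it. Then both $z$ and $\tilde a$ are within distance $6h$ of $s$. If $a$ were between $s$ and $z$, we would again have $\operatorname{dist}(a,\tilde a)\le12h$. ∎

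**Lemma 5.** With probability at least $1-e^{-K/2}$, every retained checkpoint $a$ other than the root of $\mathbb T$ satisfies $\xi_a^+\le x_a^+$ and $\xi_a^-\ge x_a^-$.

*Proof.* Fix a retained checkpoint $a$. Let $W$ be the set of nodes fewer than $2h$ generations below $a$. Their images are distinct.

No retained node $z$ at least $2h$ generations below $a$ is a copy of a node $u\in W$. Otherwise the deck transformation with $\sigma u=z$ would give a copy $\sigma a$ of $a$ within distance $4h$ of $z$, contrary to Lemma 4.

Condition on all labels outside $\pi(W)$. This fixes the values $Y^+$ that lie $2h$ generations below $a$. Therefore:

$(*)$ For the retained successors $b$ of $a$, the $\xi_b^+$ are fixed, and the $Y_b^+$ are independent Bernoulli variables with means $\xi_b^+$.

Apply Lemma 2 with $Z_b=Y_b^+$ at retained successors and $Z_b=0$ at cut successors. By Lemma 3, the actual inputs differ from $Z$ in at most $K$ places. Except with probability $e^{1-K}$,
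$$\xi_a^+\le\Phi_a(z)+\eta,\tag{1}$$
where $z_b=\xi_b^+$ for retained $b$ and $z_b=0$ for cut $b$. The same argument, with $Z_b=1$ at cut successors, gives the corresponding lower bound on $\xi_a^-$.

There are at most $2d^{2t}\le2e^{K/10}$ checkpoints. So all these inequalities hold except with probability $4e^{K/10}e^{1-K}\le e^{-K/2}$.

On this event we use induction upward. If $a$ has no successors, $\xi_a^\pm$ equals the unperturbed value, which lies between $x_a^-$ and $x_a^+$. Otherwise, (1) and monotonicity give
$$\xi_a^+\le\min\{1,\Phi_a((x_b^+)_b)+\eta\}\le x_a^+ .$$
The lower bound is symmetric. ∎

**Theorem 1.** There are $c,g_0>0$, depending only on $d$ and $\bar\epsilon$, with the following property. Let $G$ have maximum degree at most $d$ and girth at least $g\ge g_0$. Let $\epsilon\le\bar\epsilon$ and $\eta=e^{-cg}$. Then, for every bit $v$ and all $1\le t\le e^{cg}$,
$$P_v^-(t)-e^{-1/\eta}\le\Pr(B_v(t)=1)\le P_v^+(t)+e^{-1/\eta}.$$

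*Proof.* Take $s$ to be the root, with $o=v$. It has no cut successors, and its block is contained in $W$. By $(*)$, the conditional probability of $Y_s^+=1$ is $\Phi_s((\xi_b^+)_b)$. Lemma 5 now gives, for $\eta\ge2/K$ and $t\le T_*$,
$$\Pr(B_v(t)=1)\le\Phi_s((x_b^+)_b)+e^{-K/2}\le P_v^+(t)+e^{-K/2}.\tag{2}$$
In the same way, $\Pr(B_v(t)=1)\ge P_v^-(t)-e^{-K/2}$. Choose $c$ so that $e^{cg}\le T_*$, which also ensures $e^{-cg}\ge2/K$. ∎

As an application, fix an irregular protograph without punctured nodes. Let $\epsilon_{\rm th}$ be the supremum of the $\epsilon$ for which density evolution tends to zero on all its edges, and assume $0<\epsilon_{\rm th}<1$.

**Corollary 1.** There are constants $c,C$, depending on the protograph, such that every lift $G$ of sufficiently large girth $g$ satisfies $\mathrm{P_b}(G,\epsilon,t)\le C\delta$ whenever $\delta\ge e^{-cg}$, $\epsilon\le\epsilon_{\rm th}-\delta$ and $t\ge C\delta^{-C}$.

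*Proof.* On a lift, perturbed density evolution depends only on the edge type. For vectors $x$ indexed by types, put
$$M(\epsilon,x)=\max_e\,(x_e-\epsilon\psi_e(x))_+ .$$
If $M(\epsilon,x)=0$, then $x$ lies below every iterate of density evolution. So $x=0$ when $\epsilon<\epsilon_{\rm th}$.

We use the Łojasiewicz inequality [16, Cor. 2.6.7]: if $M_1,M_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $M_2$ vanishes wherever $M_1$ does, then $|M_2|^N\le C|M_1|$ for some $N\ge1$. It gives $M(\epsilon,x)\ge c((\epsilon_{\rm th}-\epsilon)\|x\|_\infty)^N$.

Run the upper perturbed recursion from the all-one vector. This run is nonincreasing and dominates $x^+$. While its norm is at least $\delta$, some coordinate drops by at least $c\delta^{2N}-\eta$ in each step. If $\delta\ge e^{-c'g}$ with $c'$ small, its norm is therefore below $\delta$ after $O(\delta^{-2N})$ steps, which is within the range of Theorem 1. Apply that theorem and monotonicity in $t$. ∎

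## IV. $\mathrm{P_b}(G,\epsilon,t)$ for regular codes

From now on $G$ is $(l,r)$-regular with $l,r\ge3$, and $\eta=2/K$. Put
$$D=(l-1)(r-1),\qquad y(x)=1-(1-x)^{r-1},\qquad f(x)=\epsilon\, y(x)^{l-1}.$$
Density evolution is $x(0)=\epsilon$ and $x(t)=f(x(t-1))$, with $\mathrm{P_b}(\infty,\epsilon,t)=\epsilon\,y(x(t-1))^l$. The function
$$\varphi(x)=\frac{xf'(x)}{f(x)}=\frac{D(1-x)^{r-2}}{\sum_{j=0}^{r-2}(1-x)^j}$$
decreases from $l-1$ to $0$ and has negative derivative on $(0,1)$. Let $\varphi(x_*)=1$.

The logarithmic derivative of $x/y(x)^{l-1}$ is $(1-\varphi(x))/x$. Hence this function has a unique, nondegenerate minimum at $x_*$, whose value is $\epsilon_{\rm BP}$. We take $\bar\epsilon>\epsilon_{\rm BP}$ and put $\nu_*=\epsilon_{\rm BP}\,y(x_*)^l$.

Note that $f(x)\le r^2x^2$. Fix a constant $\beta\in(0,x_*)$ with $r^2\beta\le1/2$ and $f'\le1$ on $[0,\beta]$.

**Lemma 6.**

(i) If $\delta\ge0$ and $\epsilon\le\epsilon_{\rm BP}-\delta$, then $x-f(x)\ge c(\delta+(x-x_*)^2)$ on $[\beta,1]$.

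(ii) If $\delta\ge0$ and $\epsilon\ge\epsilon_{\rm BP}+\delta$, then $x(t)$ decreases to a limit $x_\infty\ge x_*$, and $f'\le1-c\sqrt\delta$ on $[x_\infty,1]$.

(iii) There is a constant $C_0$ such that, for all $\epsilon$ and $t\ge1$, $|x^\pm(t)-x(t)|\le(2t)^{C_0}\eta$ whenever $(2t)^{2C_0}\eta\le1$.

*Proof.* Part (i) follows from the nondegenerate minimum.

In (ii), $x_\infty$ is the solution of $x/y(x)^{l-1}=\epsilon$ in $[x_*,1]$, so $x_\infty-x_*\ge c\sqrt\delta$. On $[x_\infty,1]$ we have $f(x)\le x$, and hence $f'(x)\le\varphi(x)\le\varphi(x_\infty)\le1-c\sqrt\delta$.

For (iii), put $\lambda_j=\max\{1,f'(x(j))\}$. Since $x(j)$ is nonincreasing, $f'(x(j))\le\varphi(x(j))$. Thus $\lambda_j=1$ unless $\beta<x(j)<x_*$. In that case $\epsilon<\epsilon_{\rm BP}$, and $u_j=x_*-x(j)$ satisfies
$$\lambda_j\le1+Cu_j,\qquad u_{j+1}\ge u_j+cu_j^2 .$$
At most $1+1/(cu)$ of these indices have $u_j\in[u,2u)$, so each dyadic range contributes $O(1)$ to $\sum u_j$. Those with $j<t$ and $u_j\le1/t$ contribute at most $1$ in total. Hence $\Pi=\prod_{j<t}\lambda_j\le Ct^C$.

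The errors $\Delta_j=|x^\pm(j)-x(j)|$ obey $\Delta_{j+1}\le(\lambda_j+C\Delta_j)\Delta_j+\eta$. As long as they stay below $1/(Ct)$, they are at most $3t\Pi\eta$. This proves (iii) for large $C_0$. ∎

**Theorem 2.** For $l,r\ge3$ and $\bar\epsilon<1$ there are $c,g_0>0$ such that every $(l,r)$-regular $G$ of girth at least $g\ge g_0$ satisfies
$$\sup_{\epsilon\le\bar\epsilon}\ \sup_{1\le t\le e^{cg}}\bigl|\mathrm{P_b}(G,\epsilon,t)-\mathrm{P_b}(\infty,\epsilon,t)\bigr|\le e^{-cg}.$$

*Proof.* By (2), its lower counterpart and Lemma 6(iii), the difference is at most
$$C(2t)^{C_0}\eta+e^{-K/2},\tag{3}$$
provided that $t\le T_*$ and $(2t)^{2C_0}\eta\le1$. Since $\eta=e^{-\Theta(g)}$, a small $c$ suffices. ∎

**Theorem 3.** For $l,r\ge3$ there are $c,C,g_0>0$ such that every $(l,r)$-regular $G$ of girth at least $g\ge g_0$ satisfies
$$\mathrm{P_b}(G,\epsilon,t)\le\exp(-e^{cg})$$
whenever $\delta\ge e^{-cg}$, $\epsilon\le\epsilon_{\rm BP}-\delta$ and $t\ge C(\delta^{-1/2}+g)$.

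*Proof.* If the constant in the theorem is small, then $\eta$ is negligible compared with $\delta$. By Lemma 6(i), $x^+$ decreases by at least $c'(\delta+(x^+-x_*)^2)$ per step while it exceeds $\beta$.

Counting steps in dyadic ranges of $|x^+-x_*|$ shows that $x^+(t_1)\le\beta$ for some $t_1\le C\delta^{-1/2}$. Apply the first inequality of (2) at time $t_1+h\le T_*$. Each of the $h$ unperturbed steps in $\Phi_s$ replaces $r^2x$ by at most its square. The error probability is therefore at most $2^{-2^h}+e^{-K/2}$. Larger $t$ follow by monotonicity. ∎

The exponential order in Theorem 2 cannot be improved.

**Proposition 1.** For every $(l,r)$-regular $G$ with $n$ sufficiently large, and every $t\ge Cn^{1/4}$,
$$\sup_{\epsilon\le\bar\epsilon}|\mathrm{P_b}(G,\epsilon,t)-\mathrm{P_b}(\infty,\epsilon,t)|\ge\nu_*/4 .$$

*Proof.* Take $\epsilon_\pm=\epsilon_{\rm BP}\pm\gamma/\sqrt n$. For a small constant $\gamma$, Pinsker's inequality shows that the two laws of the erasure pattern are within $\nu_*/4$ in total variation. The two values of $\mathrm{P_b}(G,\cdot,t)$ thus differ by at most $\nu_*/4$. By Lemma 6, the prediction is at least $\nu_*$ at $\epsilon_+$, and at most $\nu_*/4$ at $\epsilon_-$ once $t\ge Cn^{1/4}$. ∎

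Gallager [3, App. C] constructs regular codes of girth at least $g$ with $n\le e^{Cg}$. For these codes, uniform accuracy fails after $e^{Cg}$ iterations.

## V. $\mathrm{P_b}(G,\epsilon,\infty)$ for regular codes

We now show that, above the threshold, the decoder stops within the period already analyzed. Put $T=\lfloor K^\alpha\rfloor$, where the constant $\alpha>0$ is so small that $T\le T_*$ and $(2T)^{2C_0+1}\eta\le1$. Put $m=\lfloor T/3\rfloor$, and assume that
$$\epsilon_{\rm BP}+T^{-1/2}\le\epsilon\le\bar\epsilon .$$
By Lemma 6, both $x^+(m)$ and $x^-(T)$ are within $2/T$ of $x_\infty$. Define
$$q=\epsilon\,y(x^+(m))^{l-2}(1-x^-(T))^{r-2}.$$
Since $f'(x)=D\epsilon\,y(x)^{l-2}(1-x)^{r-2}$, there is a constant $c_1>0$ with
$$q\le\bar\epsilon,\qquad Dq\le\theta:=1-c_1T^{-1/4}.\tag{4}$$

### A. Late decoding requires a long open branch

Suppose that a bit $v$ is first decoded at iteration $j\ge2$. Some check $u$ then has $X_{v'\to u}(j-1)=0$ for all $v'\in\partial u\setminus v$, while one of these $v'$ has $X_{v'\to u}(j-2)=1$. This $v'$ is first decoded at iteration $j-1$. Indeed, $u$ cannot have decoded it earlier, because $v$ was still erased.

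Two facts follow. If no bit is first decoded at iteration $T$, none is decoded later. If $o$ is first decoded at iteration $T$, then $\mathbb T$ contains a branch $a_0,\dots,a_{m+1}$ from the root such that $\pi(a_i)$ is first decoded at iteration $T-i$. In particular, the images $\pi(a_i)$ are distinct. We consider only branches with distinct images.

For $1\le i\le m$, *step $i$* is the choice of $a_{i+1}$ among the $D$ children of $a_i$. The other $D-1$ children are the *side nodes* of the step. On the branch just found, every step is *open* in the following sense:

- the label of $a_i$ is $1$;
- each of the $l-2$ checks below $a_i$ that lie off the branch has a side node whose message at time $m$ is $1$;
- the $r-2$ side nodes of the check leading to $a_{i+1}$ have message $0$ at time $T$.

For the side nodes of the second item, we use computation trees of height $m$ and replace the message by $Y^+$. For those of the third item, we use height $T$ and replace the message by $Y^-$. An open step remains open under these replacements.

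Let $\mathcal G$ be the event that the conclusion of Lemma 5 holds for every node $s$ of depth at most $T$ and for both heights. Then
$$\Pr(\mathcal G^c)\le4e^{K/10}e^{-K/2}\le e^{-K/4}.$$

Put $R=16h$. Step $i$ is *clean* if no $a_j$ with $j\le i$ has a copy within distance $2R$ of $a_i$. For a clean step, let $U_i$ consist of $a_i$ and the blocks of its side nodes. All of these lie within distance $2h$ of $a_i$.

An unclean step is *wasted* if $a_i$ is a copy of a node in $U_j$ for some clean $j<i$. In that case put $U_i=\emptyset$. The remaining unclean steps are *plain*, and for them put $U_i=\{a_i\}$. Give clean, plain and wasted steps the weights $q$, $\bar\epsilon$ and $1$, respectively.

**Lemma 7.** For a fixed branch, the probability that $\mathcal G$ holds and all steps are open is at most the product of the weights.

*Proof.* Let step $i$ be clean. Let $z$ be $a_i$, or a retained node in the computation tree of one of its side nodes $s$. We claim that $z$ is not a copy of any $u\in U_j$ with $j\le i$.

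Otherwise, the deck transformation with $\sigma u=z$ gives a copy $\sigma a_j$ of $a_j$ within distance $2h$ of $z$. If $z=a_i$, this contradicts cleanness. In the other case, Lemma 4 gives $\operatorname{dist}(a_i,\sigma a_j)\le6h+2\le2R$, which is again a contradiction.

We define an event $E_i$ for each step.

- For a clean step, $E_i$ says that the step is open after the replacements, and that the corresponding bound $\xi_s^+\le x^+(m)$ or $\xi_s^-\ge x^-(T)$ holds at each side node.
- For a plain step, $E_i$ says that the label of $a_i$ is $1$.
- For a wasted step, $E_i$ is the sure event.

By the claim and the definition of plain steps, $E_i$ does not depend on the labels in $\pi(U_j)$ for any $j<i$.

Condition on all labels outside $\pi(U_i)$. For a clean step, the claim shows that this fixes the $\xi_s^\pm$. It also shows that the label of $a_i$ and the side values $Y_s^\pm$ are then independent, the latter with means $\xi_s^\pm$. So the conditional probability of $E_i$ is at most the weight of the step. The same is immediate for plain and wasted steps.

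Integrate successively over the labels in $\pi(U_1),\pi(U_2),\dots$ to obtain the product. ∎

### B. Enumeration of branches

**Lemma 8.** Among any $N\ge8h$ consecutive steps, at most $3N/4$ are wasted.

*Proof.* Let $i<i'\le i+8h$ be wasted. Write $a_i=\sigma u$ and $a_{i'}=\sigma'u'$, where $u\in U_j$, $u'\in U_{j'}$, the steps $j,j'$ are clean, and $\sigma,\sigma'$ are nontrivial deck transformations. Then
$$\operatorname{dist}(\sigma a_j,\sigma'a_{j'})\le20h\le2R .$$
If $\sigma\ne\sigma'$, each of $a_j,a_{j'}$ has a copy within distance $2R$ of the other. This contradicts the cleanness of step $\max(j,j')$. So $\sigma=\sigma'$.

If $j\ne j'$, the path from $u$ to $u'$ passes through $a_p$ with $p=\min(j,j')+1$. Then $\sigma a_p$ is a copy of $a_p$ on the branch, which is impossible because the images are distinct. So $j=j'$, and therefore $i'-i\le2h$.

Thus any $8h$ consecutive steps include at most $2h+1\le3h$ wasted ones. Finally, $3h\lceil N/8h\rceil\le3N/4$. ∎

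**Lemma 9.** The sum over all branches of the product of the weights is at most $l(r-1)\vartheta^m$, where $\vartheta=(1+\theta)/2$.

*Proof.* Put $L=Ah$, so that $g>4L+4R$. Let step $i$ be unclean, with a copy $\tilde a$ of $a_j$ within distance $2R$ of $a_i$. Since $\operatorname{dist}(a_j,\tilde a)\ge g$, we have $j<i-2L$.

The node $\tilde a$ is the only node with image $\pi(a_j)$ within distance $2L+2R$ of $a_{i-L}$. It lies at or below $a_{i-R}$. Hence $a_0,\dots,a_{i-L}$ and the pair $(i,j)$ determine the branch down to $a_{i-R}$. There remain at most $D^{R+1}$ ways to continue it to $a_{i+1}$.

Say that an unclean step $i$ *covers* the steps $i-L,\dots,i$. Call a maximal run of covered steps a *stretch*. A stretch has length $N>L$. It is the union of at most $2N/L$ of the covering intervals, because a minimal subcover covers no step more than twice.

Reconstruct the branch through these intervals in order. Given the earlier part of the branch, the number of possibilities for the stretch is at most
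$$(2T^2D^{R+1})^{2N/L}\le(2\bar\epsilon^{-2}d^{34})^{2N/A}\le\bar\epsilon^{-N/8}.$$
Here we used $T\le K\le\bar\epsilon^{-h}$ and the choice of $A$. By Lemma 8 and (4), the weight of the stretch is at most $\bar\epsilon^{N/4}$. A stretch of length $N$ therefore contributes at most $\bar\epsilon^{N/8}$.

An uncovered step is clean and contributes at most $Dq\le\theta$. There are $l(r-1)$ choices of $a_1$. Summing over the positions of the stretches bounds the total by $l(r-1)w_m$, where $w_0=1$, $w_j=0$ for $j<0$, and
$$w_j=\theta w_{j-1}+\sum_{N>L}\bar\epsilon^{N/8}w_{j-N}\qquad(j\ge1).$$
For large $g$ we have $\vartheta\ge\bar\epsilon^{1/16}$, and so
$$\sum_{N>L}\bar\epsilon^{N/8}\vartheta^{-N}\le C\bar\epsilon^{L/16}\le\frac CT\le1-\frac\theta\vartheta .$$
Induction gives $w_j\le\vartheta^j$. ∎

**Theorem 4.** For $l,r\ge3$ and $\bar\epsilon<1$ there are $c,g_0>0$ with the following property. Let $G$ be $(l,r)$-regular with girth at least $g\ge g_0$ and $\ln n\le e^{cg}$. If $\epsilon\le\bar\epsilon$ and $|\epsilon-\epsilon_{\rm BP}|\ge e^{-cg}$, then
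$$\sup_{1\le t\le\infty}\bigl|\mathrm{P_b}(G,\epsilon,t)-\mathrm{P_b}(\infty,\epsilon,t)\bigr|\le e^{-cg}.$$

*Proof.* Take $c$ so small that $e^{cg}\le T^{1/4}$ and Theorem 3 applies. For $t\le T$, the difference is at most $C/T$ by (3).

Let $t>T$. Below the threshold, both terms are at most $\exp(-e^{c'g})$ for some $c'>0$, by Theorem 3 and its proof.

Above the threshold, Lemmas 7 and 9 show that a given bit is first decoded at iteration $T$ with probability at most
$$l(r-1)\vartheta^m+e^{-K/4}\le e^{-\sqrt T}.$$
The decoder has therefore stopped by iteration $T$, except with probability $ne^{-\sqrt T}\le1/T$. By Lemma 6(ii), the prediction changes by at most $C/T$ after iteration $T$. So the difference is at most $C/T\le e^{-cg}$ for all $t$. ∎

**Corollary 2.** For $l,r\ge3$ and $\gamma>0$ there is $a>0$ such that the following holds for every $(l,r)$-regular code of sufficiently large blocklength $n$ and girth at least $\gamma\ln n$.

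- If $\epsilon\le\epsilon_{\rm BP}-n^{-a}$, the block error probability after $O((\epsilon_{\rm BP}-\epsilon)^{-1/2}+\log n)$ iterations is at most $\exp(-n^a)$.
- If $\epsilon\ge\epsilon_{\rm BP}+n^{-a}$, the bit error probability after any number of iterations is at least $\nu_*-n^{-a}$.

*Proof.* Take $g=\lceil\gamma\ln n\rceil$. The first claim follows from Theorem 3 and a union bound. The second follows from Theorem 4 and monotonicity in $\epsilon$. ∎

## VI. Conclusion and future works

On the BEC with $\epsilon\le\bar\epsilon<1$, girth $g$ alone keeps a bounded-degree code between perturbed runs of density evolution for $e^{cg}$ iterations. For regular codes with both degrees at least three, the period of uniform accuracy is $e^{\Theta(g)}$ in the worst case, and logarithmic girth forces a polynomially narrow waterfall.

The constants obtained here are small, and the best exponents are unknown. The error bound is also coarser than $1/n$, so it does not by itself account for the accuracy of the coefficient $\alpha(\epsilon,t)$ observed in [1]. The pruning uses monotonicity of the erasure decoder, and an extension to other binary memoryless symmetric channels remains open.
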